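# Gaussian mixture limits of neural networks with a narrow last hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asao, Sakamoto and Takagi showed that a random neural network tends to a Gaussian mixture when its last hidden layer alone becomes wide. We ask whether another layer can play this role. For ReLU networks with symmetric weights, the answer depends on the number of inputs observed. At one input, any hidden layer will do. At $m$ inputs, the penultimate hidden layer will do if the output weight is a coordinate of a rotation-invariant random vector in $\mathbb R^m$. When all hidden layers but the last are wide, we prove under mild assumptions that this condition is also necessary, whatever the last width. With uniform weights, for example, the limit is exactly a Gaussian mixture at any three inputs, and fails to be one at some four.

## 1. Introduction

A fully connected network with independent random weights approaches a Gaussian process when all its hidden layers become wide. Asao, Sakamoto and Takagi [AST22] observed that part of this picture needs only one wide layer. If the last hidden layer grows and the others stay fixed, the output converges to a mixture of centered Gaussian distributions, even for non-Gaussian weights. In their simulations with uniform weights, widening the earlier layers instead has little visible effect.

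This suggests a question: *is the last hidden layer the only one that produces a Gaussian mixture?* If it stays narrow, the output is a short sum with non-Gaussian coefficients, and no central limit theorem applies to that sum. Nevertheless a Gaussian mixture does appear, and it persists up to a definite number of inputs.

For a symmetric random variable $w$, let $s(w)\in\{1,2,\dots,\infty\}$ be the supremum of those $m$ for which $w$ is distributed as a coordinate of a rotation-invariant random vector in $\mathbb R^m$. Our result is as follows. Theorems 3.9 and 3.10 give the precise statements.

**Theorem 1.1.** *Consider a ReLU network with hidden widths $d_1,\dots,d_L$, where $L\ge2$, symmetric weights of finite variance, and Gaussian or zero biases. Let $w$ be an output weight. In (3) and (4), assume that the first layer is nondegenerate.*

1. *If any one hidden width tends to infinity, the output at a single input converges to a Gaussian mixture.*
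2. *If $d_{L-1}\to\infty$, the outputs at any $m\le s(w)$ inputs converge jointly to a Gaussian mixture.*
3. *Let $d_1,\dots,d_{L-1}\to\infty$ with $d_L$ fixed, and suppose that $\mathbb P(0<|w|\le r)=o(\sqrt r)$ as $r\to0$. The limit is a Gaussian mixture at every choice of $m$ inputs if and only if $m\le s(w)$.*
4. *Let $d_1,\dots,d_k\to\infty$ for some $k<L$, with the other widths fixed. If the weights are bounded, the limit is not a mixture of centered Gaussian processes.*

We make three comments.

1. The threshold in (3) does not depend on $d_L$, although the limit approaches a Gaussian process as $d_L$ grows. It is $1$ for random signs and $3$ for uniform or truncated normal weights.
2. Statements (1) and (2) have short proofs. The main work is the necessity in (3), where every mixing law over covariance matrices must be excluded. We show that a jump of a Gaussian mixture across a hyperplane is carried by Gaussians of rank one. For suitably chosen inputs, the jump isolates one neuron from all the others.
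3. The negative statements concern limits in which all layers before the narrow ones are wide. For $k\le L-2$ we find the exact threshold only when the remaining widths equal one (Example 4.3). We do not know whether the condition on $w$ in (3) can be dropped.

Section 2 reviews earlier work, Section 3 contains the proofs, and Section 4 computes the threshold in concrete models. Two routine lemmas are proved in the supplemental material.

## 2. Related works

The Gaussian process limit is due to Neal [Nea96] for one hidden layer. It was extended to deep networks in [LBN18, MRH18] and to general weights in [Han23]. Recent refinements include convergence rates for general weights [Cel26] and finite-width corrections [NO26]. In these results, as in [AST22], the last hidden layer is wide.

Gaussian mixtures also arise when the output weights are themselves Gaussian or conditionally Gaussian. This is the case for networks with bottlenecks [APH20], for the dependent weights of [LAJ23], and for the exact finite-width priors of [ZP21, NBR21, CW26]. We know of no earlier criterion for the output to be a Gaussian mixture when the last hidden layer is narrow and the output weights are not conditionally Gaussian.

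Several ingredients are classical. The classes that define $s(w)$ are Schoenberg's [Sch38], and [GMO18] studies the gaps between consecutive classes. The description of one-dimensional Gaussian mixtures by complete monotonicity is in [AM74]. Statement (1) of Theorem 1.1 follows from the known equivalence, at a single input, between ReLU and random masking; see [HN20] and [BH23, Proposition 5.2]. The proof of (4) conditions on a level crossing in the manner of Kac and Slepian [KS59].

## 3. Main result

Subsection 3.1 collects definitions. In Subsection 3.2 we determine the threshold for sums of rectified Gaussian processes, and in Subsections 3.3 and 3.4 we treat networks.

Throughout, $\sigma(x)=\max(x,0)$, $\varphi$ is the standard normal density, and $\chi_m$ is the norm of a standard Gaussian vector in $\mathbb R^m$. In expressions such as $w\chi_m$ the factors are independent. We write $\Lambda(f)=\int f\,d\Lambda$, and $M$ denotes a finite constant that may change from line to line.

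### 3.1. Gaussian mixtures and the Schoenberg dimension

**Definition 3.1.** Let $\gamma_C$ be the centered Gaussian law with covariance matrix $C$, which may be singular.

1. A *Gaussian mixture* on $\mathbb R^m$ is a finite measure of the form $\int\gamma_C\,\mu(dC)$ with $\mu\ge0$.
2. The *order* $\operatorname{ord}(X)$ of a real stochastic process $X$ is the supremum of those $m$ for which every vector $(X(t_1),\dots,X(t_m))$ has a Gaussian mixture as its law.
3. $\mathcal H$ is the class of measures on $(0,\infty)$ with a density $g(r^2)$, where $g$ is completely monotone.

A nonzero member of $\mathcal H$ has a density that is nonincreasing and everywhere positive. The next lemma is proved in Subsection 5.1.

**Lemma 3.2.**

1. *Gaussian mixtures are preserved by linear maps, by restriction to a linear subspace or to its complement, and by weak limits.*
2. *If $\Lambda$ is a Gaussian mixture and $\kappa>0$, then $e^{-\kappa|v|^2/2}\Lambda(dv)$ is a mixture of laws $\gamma_C$ with $C\le\kappa^{-1}I$.*
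3. *Every locally finite mixture of half-normal laws on $(0,\infty)$ lies in $\mathcal H$. A symmetric law on $\mathbb R$ is a Gaussian mixture if and only if its restriction to $(0,\infty)$ lies in $\mathcal H$.*
4. *If $H_j\in\mathcal H$ and $H_j(h)$ converges for every $h\in C_c^\infty(0,\infty)$, then the limit is given by a member of $\mathcal H$.*

Let $\Theta_m$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^m$. Then $m\le s(w)$ means that $w\overset d=R\Theta_m$ for some $R\ge0$. Equivalently, $\xi\mapsto\mathbb E\cos(w|\xi|)$ is positive definite on $\mathbb R^m$ [Sch38]. We call $s(w)$ the *Schoenberg dimension* of $w$.

**Lemma 3.3.** *For symmetric $w$, we have $m\le s(w)$ if and only if $w\chi_m$ is a Gaussian mixture.*

*Proof.* The product $\Theta_m\chi_m$ is standard normal, which gives one direction. Conversely, suppose that $w\chi_m\overset d=R\Theta_m\chi_m$. Then $w$ and $R\Theta_m$ have the same mass at $0$. Take the characteristic function of $\log|\cdot|$ on the nonzero part of each side, and cancel the factor
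$$\mathbb E\chi_m^{iu}=2^{iu/2}\,\Gamma((m+iu)/2)/\Gamma(m/2)\ne0 .$$
This gives $|w|\overset d=|R\Theta_m|$, and both variables are symmetric. ∎

### 3.2. Jumps of Gaussian mixtures and sums of rectified Gaussian processes

We write points of $\mathbb R^n\times\mathbb R$ as $(y,x)$. Let $P_+,P_-$ be measures on $\mathbb R^n\setminus\{0\}$ with $\int|y|\,dP_\pm<\infty$, and put
$$\Lambda=P_+(dy)\,1_{x>0}\,dx+P_-(dy)\,1_{x<0}\,dx .$$
Let $a\ge0$ be a smooth function of $y/|y|$, and define finite measures on $(0,\infty)$ by
$$Q_\pm(h)=\int h(|y|)\,a(y)\,|y|\,P_\pm(dy).$$

**Proposition 3.4.** *Suppose that there are Gaussian mixtures $\Lambda_j$ such that*

- (i) *$\sup_j\int\min(1,|y|)\,e^{-\kappa x^2/2}\,d\Lambda_j<\infty$ for every $\kappa>0$;*
- (ii) *$\Lambda_j(f)\to\Lambda(f)$ for every continuous $f$ with compact support in $\{y\ne0\}$.*

*If $Q_-((0,r])=o(r)$ as $r\to0$, then $Q_+-Q_-\in\mathcal H$.*

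*Proof.* Fix $\kappa>0$. A superscript $\kappa$ denotes multiplication of a measure by $e^{-\kappa|\cdot|^2/2}$.

*Step 1: a mixing measure for $\Lambda^\kappa$.* By Lemma 3.2(2), $\Lambda_j^\kappa=\int\gamma_C\,\mu_j(dC)$ with $\mu_j$ supported on the compact set $\{0\le C\le\kappa^{-1}I\}$. On this set the continuous function $u(C)=\int\min(1,|y|)\,d\gamma_C$ is comparable to $(\int|y|^2d\gamma_C)^{1/2}$. By (i), a subsequence of $u\mu_j$ converges weakly to a finite measure $\mu'$.

For $f$ as in (ii) we have $|f|\le M|y|^2$, so $\gamma_C(f)/u(C)$ extends continuously by zero to $\{u=0\}$. Put $\mu=\mu'/u$ on $\{u>0\}$. Then (ii) gives
$$\Lambda^\kappa=\int\gamma_C\,\mu(dC),$$
since neither side charges $\{y=0\}$.

Since $\Lambda$ does not charge $\{x=0\}$, the variable $x$ has a variance $c^2>0$ under $\mu$-almost every $\gamma_C$. By regression on $x$, the law $\gamma_C$ is that of
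$$(\beta\xi+V,\ c\,\xi),$$
where $\beta\in\mathbb R^n$, $\xi$ is standard normal, and $V$ is an independent centered Gaussian vector. As $\varepsilon\to0$,
$$\varepsilon^{-1}\int_{|x|<\varepsilon}\min(1,|y|)\,d\gamma_C\to2\varphi(0)\,c^{-1}\,\mathbb E\min(1,|V|).$$
The $\mu$-integral of the left side is at most $\int|y|\,d(P_++P_-)$. Fatou's lemma yields
$$\int c^{-1}\,\mathbb E\min(1,|V|)\,d\mu<\infty. \tag{1}$$

*Step 2: comparison with rank one.* Fix $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$ and $\int\zeta=1$. For $h\in C_c^\infty(0,\infty)$ put
$$f^\pm(y,x)=a(y)\,h(|y|)\,\zeta(\pm x/|y|),\qquad f^\pm_\varepsilon(y,x)=\varepsilon^{-1}f^\pm(y,x/\varepsilon).$$
These functions are smooth with compact support in $\{y\ne0\}$, and $\Lambda^\kappa(f_\varepsilon^\pm)\to Q_\pm^\kappa(h)$ as $\varepsilon\to0$. The substitution $c\xi=\varepsilon x$ gives
$$\mathbb Ef^\pm_\varepsilon(\beta\xi+V,c\xi)-\mathbb Ef^\pm_\varepsilon(\beta\xi,c\xi)
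=\frac1c\int\mathbb E\Big[f^\pm\big(V+\tfrac{\varepsilon x}{c}\beta,x\big)-f^\pm\big(\tfrac{\varepsilon x}{c}\beta,x\big)\Big]\varphi\big(\tfrac{\varepsilon x}{c}\big)\,dx .$$
Because $f^\pm$ is Lipschitz with compact support, this is bounded in absolute value by $Mc^{-1}\mathbb E\min(1,|V|)$. By (1) and dominated convergence, its $\mu$-integral tends to
$$Q_0(h):=\varphi(0)\int c^{-1}\,\mathbb E\big[a(V)\,h(|V|)\,|V|\big]\,d\mu .$$
The measure $Q_0$ is nonnegative, and it is the same for both signs.

The rank-one term $f_\varepsilon^\pm(\beta\xi,c\xi)$ vanishes if $\beta=0$. Otherwise it equals $h(|\beta||\xi|)1_{\pm\xi>0}$ times a nonnegative constant that does not depend on $h$. Hence $h\mapsto\int\mathbb Ef_\varepsilon^\pm(\beta\xi,c\xi)\,d\mu$ is a mixture of half-normal laws, and it is locally finite by the bound above. Lemma 3.2(3) and (4) now show that
$$H_\pm:=Q_\pm^\kappa-Q_0\in\mathcal H .$$

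*Step 3: conclusion.* We have $H_-((0,r])\le Q_-((0,r])=o(r)$. Since $H_-$ has a nonincreasing density, $H_-=0$. Therefore $Q_+^\kappa-Q_-^\kappa=H_+\in\mathcal H$. Let $\kappa\to0$ and use Lemma 3.2(4). ∎

**Theorem 3.5.** *Let $G_1,\dots,G_d$ be copies of a centered Gaussian process $G$, and let $w_1,\dots,w_d$ be copies of a symmetric variable $w$ with $\mathbb P(w\ne0)>0$, all independent. Put*
$$X=\sum_{i=1}^dw_i\,\sigma(G_i).$$

1. *We have $\operatorname{ord}(X)\ge s(w)$.*
2. *Suppose that $G$ is indexed by $\mathbb R$, is continuous in $L^2$, and has a nonsingular covariance matrix at any distinct points. Suppose also that*
$$\mathbb P(0<|w|\le r)=o(\sqrt r)\qquad(r\to0). \tag{2}$$
*Then $\operatorname{ord}(X)=s(w)$.*

*Proof of (1).* Take $m\le s(w)$ points, with covariance matrix $K$. The values of $G_i$ at these points can be written as $r_iK^{1/2}e_i$, where $r_i\overset d=\chi_m$ and $e_i$ is independent and uniform on the sphere. By homogeneity, the values of $X$ form the vector
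$$\sum_i(w_ir_i)\,\sigma(K^{1/2}e_i).$$
By Lemma 3.3 we may replace $w_ir_i$ by $R_i\xi_i$, with independent standard normal $\xi_i$. Given all $R_i$ and $e_i$, the sum is then a centered Gaussian vector.

*Proof of (2).* Let $2\le m\le\operatorname{ord}(X)$ and put $n=m-1$. We must show that $m\le s(w)$. After dividing $X(\tau)$ by the standard deviation of $G(\tau)$, we may assume that $G$ has unit variance.

*Step 1: the inputs.* We use distinct points $0,\tau_1,\dots,\tau_n$, where $\tau_1\to0$ along a sequence. Put
$$T=G(0),\qquad\rho_j=\mathbb E[T\,G(\tau_j)],\qquad\delta=(1-\rho_1^2)^{1/2},\qquad\eta=\delta^{3/2}.$$
Then $\rho_1\to1$ and $0<\delta\to0$. Choose $\tau_2,\dots,\tau_n$ so close to $\tau_1$ that $G(\tau_1),\dots,G(\tau_n)$ have a common sign with probability at least $1-\eta^2$.

Gram–Schmidt orthonormalization gives a matrix $A$ such that $Z=A\,(G(\tau_j)-\rho_jT)_{j\le n}$ is standard Gaussian and $G(\tau_1)=\rho_1T+\delta Z_1$. The vector $Z$ is independent of $T$. Write $T_i,Z^i$ for the corresponding variables of $G_i$, and define
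$$\Lambda_\delta(f)=\eta^{-1}\,\mathbb E\Big[f\big(A\,(X(\tau_j)-\rho_jX(0))_{j\le n},\ X(0)/\eta\big);\ X(0)\ne0,\ X(\tau_1)\ne0\Big].$$
By Lemma 3.2(1), $\Lambda_\delta$ is a Gaussian mixture.

*Step 2: neurons that change sign are negligible.* Call neuron $i$

- *on* if $w_i\ne0$ and both $T_i$ and $G_i(\tau_1)$ are positive;
- *mixed* if $w_i\ne0$ and these two have opposite signs;
- *off* otherwise.

A neuron is mixed with probability at most $\arccos(\rho_1)/\pi=O(\delta)$. It is off with a probability $q_\delta$ that tends to $q=1-\frac12\mathbb P(w\ne0)>0$.

Suppose that $X(0)\ne0$, that $X(\tau_1)\ne0$, and that some neuron is mixed. We claim that there are $i\ne j$ with $i$ mixed, $w_j\ne0$ and $T_j>0$. Since $X(0)\ne0$, some neuron $l$ has $w_l\ne0$ and $T_l>0$. If a neuron other than $l$ is mixed, take $j=l$. Otherwise $l$ is the only mixed neuron and $G_l(\tau_1)<0$. Then $X(\tau_1)\ne0$ forces another neuron $j$ to be on, and we take $i=l$.

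For every real $b$ and $v\neq 0$ we have $\mathbb E\,e^{-\kappa(vT+b)^2/2\eta^2}\le\min(1,\eta/(\sqrt\kappa|v|))$. By (2),
$$\mathbb E[\min(1,\eta/|w|);\,w\ne0]=\int_0^1\mathbb P(0<|w|<\eta/u)\,du\le M\sqrt\eta .$$
Hence, for $i\ne j$ and any function $b$ of the neurons other than $j$,
$$\eta^{-1}\,\mathbb E\big[e^{-\kappa(w_jT_j+b)^2/2\eta^2};\ w_j\ne0,\ i\text{ mixed}\big]\le M_\kappa\,\delta\,\eta^{-1/2}=M_\kappa\,\delta^{1/4}. \tag{3}$$
For nonempty $I\subset\{1,\dots,d\}$ put
$$\Lambda_\delta^I(f)=\eta^{-1}\,\mathbb E\Big[f\Big(\sum_{i\in I}w_iZ^i,\ \eta^{-1}\sum_{i\in I}w_iT_i\Big);\ \text{all }i\in I\text{ are on}\Big].$$
The claim, (3) and the choice of $\tau_2,\dots,\tau_n$ show that
$$e^{-\kappa x^2/2}\Big(\Lambda_\delta-\sum_Iq_\delta^{\,d-|I|}\Lambda_\delta^I\Big)\to0\quad\text{in total variation.}$$

Given the weights, the two sums in $\Lambda_\delta^I$ are independent and distributed as $|w_I|Z$ and $|w_I|T$, where $|w_I|^2=\sum_{i\in I}w_i^2$. So, even with the sign conditions dropped, the conditional integral of $\min(1,|y|)e^{-\kappa x^2/2}$ is at most
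$$|w_I|\,\mathbb E|Z|\cdot\frac1{\sqrt\kappa\,|w_I|}=\frac{\mathbb E|Z|}{\sqrt\kappa}.$$
This proves hypothesis (i) of Proposition 3.4. It also justifies dominated convergence over the weights in the next step.

*Step 3: the limit.* Let $f$ be continuous with compact support in $\{y\ne0\}$. If $|I|=1$, substitute $T=\eta u$. Since $\eta/\delta\to0$,
$$\begin{aligned}\Lambda_\delta^I(f)&=\int_0^\infty\varphi(\eta u)\,\mathbb E\big[f(wZ,wu);\ w\ne0,\ Z_1>-\rho_1\eta u/\delta\big]\,du\\&\to\varphi(0)\int_0^\infty\mathbb E\big[f(wZ,wu);\ w\ne0,\ Z_1>0\big]\,du .\end{aligned}$$

If $|I|\ge2$, then (3) allows us to replace "on" by "$w_i\ne0$ and $T_i>0$". Given nonzero weights, let $p_I$ be the density of $\sum_Iw_iT_i$ restricted to the event that all these $T_i$ are positive. It is a convolution of at least two bounded integrable functions, so it is continuous. Also $p_I\le\varphi(0)/|w_I|$. The conditional contribution is
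$$\int\mathbb Ef(|w_I|Z,x)\,p_I(\eta x)\,dx\to p_I(0)\int\mathbb Ef(|w_I|Z,x)\,dx ,$$
which has no jump at $x=0$.

By the symmetry of $w$, hypothesis (ii) therefore holds with
$$P_\pm(g)=P_0(g)+c_0\,\mathbb E\big[|w|^{-1}g(\pm|w|Z);\ w\ne0,\ Z_1>0\big],$$
where $c_0=\frac12d\,q^{d-1}\varphi(0)$ and
$$P_0(g)=\sum_{|I|\ge2}q^{d-|I|}\,\mathbb E\big[p_I(0)\,g(|w_I|Z);\ w_i\ne0\text{ for all }i\in I\big].$$
The bound on $p_I$ gives $\int|y|\,dP_\pm<\infty$.

*Step 4: the jump.* Choose $a\not\equiv0$ supported in $\{y_1>0\}$. Then only $P_0$ contributes to $Q_-$. The function $\psi(u)=\mathbb P(0<|w|\le u)^2/u$ is bounded and tends to $0$ at $0$, by (2). The inequality $|w_I||Z|\le r$ forces two independent weights to be at most $r/|Z|$ in absolute value. Hence
$$Q_-((0,r])\le M\,r\,\mathbb E\,\psi(r/|Z|)=o(r).$$
By Proposition 3.4, the measure
$$(Q_+-Q_-)(h)=c_0\,\mathbb E\big[a(Z)\,|Z|\,h(|w||Z|);\ w\ne0\big]$$
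lies in $\mathcal H$. The direction of $Z$ is independent of $|Z|$, and weighting the law of $\chi_n$ by its value gives a multiple of the law of $\chi_{n+1}$. So this measure is a positive multiple of the law of $|w|\chi_m$ on $(0,\infty)$. Lemmas 3.2(3) and 3.3 give $m\le s(w)$. ∎

### 3.3. Limit theorems for neural networks

**Settings.** We use the parametrization of [AST22], with $L\ge2$ and $d_{L+1}=1$. For $t\in\mathbb R^{d_0}$ put
$$z_j^{(1)}(t)=\frac1{\sqrt{d_0}}\sum_{i=1}^{d_0}t_iw_{i,j}^{(0)}+b_j^{(0)},\qquad z_j^{(\ell+1)}(t)=\frac1{\sqrt{d_\ell}}\sum_{i=1}^{d_\ell}\sigma(z_i^{(\ell)}(t))\,w_{i,j}^{(\ell)}+b_j^{(\ell)}\quad(1\le\ell\le L).$$
The output is $S=z_1^{(L+1)}$, and we write $w=w^{(L)}_{1,1}$. We assume the following.

- (a) The weights and biases are independent with finite variance. Within each layer, the weights have a common law and so do the biases.
- (b) The weights are symmetric and not almost surely zero.
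- (c) For $1\le\ell<L$ the bias $b_j^{(\ell)}$ is centered Gaussian, possibly zero, and $b^{(L)}_1=0$.

For the negative results we also assume that the first layer is nondegenerate:

- (d) There is a line of inputs $t(\tau)$ along which $z_1^{(1)}(t(\tau))=\alpha+\tau\beta$, where $(\alpha,\beta)$ has a density that is positive near the origin.

Condition (d) holds if the weights and biases of the first layer have densities positive near $0$. It also holds for such weights with zero biases when $d_0\ge2$.

Let $F_k\colon\mathbb R^{d_{k+1}}\to\mathbb R$ be the random map that sends $z^{(k+1)}$ to $S$. It is continuous, piecewise affine, and independent of $z^{(k+1)}$.

**Proposition 3.6.** *Let $1\le k\le L$. The following limits hold for finite-dimensional distributions, with the $G_i$ independent of $F_k$.*

1. *If only $d_k\to\infty$, then $S\to S_k:=F_k(G_1,\dots,G_{d_{k+1}})$, where the $G_i$ are i.i.d. centered Gaussian processes conditionally on the first $k-1$ hidden layers.*
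2. *If $d_1,\dots,d_k\to\infty$ in turn, then $S\to\overline S_k:=F_k(G_1,\dots,G_{d_{k+1}})$, where the $G_i$ are i.i.d. centered Gaussian processes with the deterministic covariance*
$$K_k(t,t')=\operatorname{Var}(w^{(k)}_{1,1})\,\mathbb E[\sigma(z(t))\sigma(z(t'))]+\operatorname{Var}(b_1^{(k)}).$$
*Here $z=z_1^{(1)}$ if $k=1$, and otherwise $z$ is centered Gaussian with covariance $K_{k-1}$.*

*Proof.* Fix inputs $t_1,\dots,t_m$ and condition on the first $k-1$ hidden layers. The arrays $(\sigma(z_i^{(k)}(t_a))w_{i,j}^{(k)})_{a,j}$ are then i.i.d. in $i$, centered and square integrable. Entries with different $j$ are uncorrelated. The multivariate central limit theorem and the continuity of $F_k$ give (1). Repeating the argument layer by layer gives (2). ∎

**Remark 3.7.** Since $F_L$ is the identity, $\operatorname{ord}(S_L)=\infty$. At one input this is the theorem of [AST22] in the present setting.

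The next lemma is proved in Subsection 5.2.

**Lemma 3.8.** *Assume (d), and let $G$ be the centered Gaussian process with covariance $K_k(t(\tau),t(\tau'))$. Then:*

- (i) *$G$ is continuous in $L^2$;*
- (ii) *its values at distinct points are linearly independent in $L^2$;*
- (iii) *it has an $L^2$-derivative $G'$ at $0$, and $G(0)$ and $G'$ are linearly independent.*

We can now state the main theorem.

**Theorem 3.9.** *Assume (a)–(c).*

1. *For every $1\le k\le L$, the processes $S_k$ and $\overline S_k$ have order at least $1$.*
2. *The processes $S_{L-1}$ and $\overline S_{L-1}$ have order at least $s(w)$.*
3. *If (d) holds and $\mathbb P(0<|w|\le r)=o(\sqrt r)$, then for every $d_L\ge1$,*
$$\operatorname{ord}(\overline S_{L-1})=s(w).$$

*Proof.* For (2), condition on the covariance of the $G_i$ and apply Theorem 3.5(1). For (3), restrict to the line $t(\tau)$ and apply Lemma 3.8 and Theorem 3.5(2).

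For (1), fix an input and start from $z^{(k+1)}=(G_i)_i$. Form a second network with the same starting vector by replacing each $\sigma(z_i^{(\ell)})$, $\ell>k$, with $B_i^{(\ell)}z_i^{(\ell)}$. Here the $B_i^{(\ell)}$ are independent and uniform on $\{0,1\}$.

We show by induction that $z^{(\ell)}$ has the same law in both networks. This law is invariant under sign changes of individual coordinates, so
$$(\sigma(z_i^{(\ell)}))_i\overset d=(|B_i^{(\ell)}z_i^{(\ell)}|)_i .$$
Since the weights are symmetric, the law of $z^{(\ell+1)}$ depends only on the law of the absolute values of the incoming activations. This completes the induction.

In the second network, condition on the covariance of the $G_i$, the later weights and the $B_i^{(\ell)}$. The output is then a linear combination of the $G_i$ and the later biases, so it is centered Gaussian. ∎

### 3.4. Mixtures of Gaussian processes

A mixture of centered Gaussian processes has infinite order. The following theorem needs no assumption on the weights near zero.

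**Theorem 3.10.** *Assume (a)–(d).*

1. *If $k<L$ and the weights $w^{(k+1)}_{i,j},\dots,w^{(L)}_{i,j}$ are bounded, then $\operatorname{ord}(\overline S_k)<\infty$.*
2. *We have $\operatorname{ord}(\overline S_{L-1})=\infty$ if and only if $w$ is a Gaussian mixture.*

*Proof.* If $w$ is a Gaussian mixture, then $s(w)=\infty$ by Lemma 3.3, and Theorem 3.9(2) applies. For the remaining assertions, suppose that $k<L$ and $\operatorname{ord}(\overline S_k)=\infty$.

Put $d=d_{k+1}$, $F=F_k$ and $\mathbf G=(G_1,\dots,G_d)$, and let $X(\tau)=F(\mathbf G(\tau))$ along the line of (d). After rescaling the argument of $F$ and the parameter $\tau$, we may assume that $T=G(0)$ and $G'$ have unit variance.

*Step 1: cells and facets.* Once we prescribe which of the preceding neurons are active, each pre-activation inside $F$ becomes an affine function on $\mathbb R^d$. The zero sets of the nonconstant ones form a family of hyperplanes, whose size is bounded in terms of the widths. The function $F$ is affine on each cell of their complement.

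Call a facet $\Phi$ of this arrangement a *boundary facet* if $F$ vanishes identically on exactly one of its two adjacent cells. Write its hyperplane as $\{\nu\cdot z=\theta_\Phi\}$, where the unit vector $\nu$ points into the other cell. By continuity, on that cell
$$F(z)=\lambda_\Phi\,(\nu\cdot z-\theta_\Phi),\qquad\lambda_\Phi\ne0.$$
Let $p_\Phi>0$ be the probability, given $F$, that the orthogonal projection of $\mathbf G(0)$ onto the hyperplane lies in $\Phi$.

For small $\tau$, and uniformly over hyperplanes $\Pi=\{\nu\cdot z=\theta\}$,
$$\mathbb P\big([\mathbf G(0),\mathbf G(\tau)]\text{ meets }\Pi\big)\le M|\tau|. \tag{4}$$
Indeed, $\nu\cdot\mathbf G$ is a copy of $G$. By Lemma 3.8(iii), $G(\tau)=(1+a_\tau\tau)T+b_\tau\tau\xi$, with $a_\tau,b_\tau$ bounded and $\xi$ standard normal and independent of $T$. The event requires $T$ to lie between $\theta$ and $(\theta-b_\tau\tau\xi)/(1+a_\tau\tau)$. Given $\xi$, this has probability at most $M|\tau|(1+|\xi|)$, because $|\theta|\varphi(\theta/2)$ is bounded.

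*Step 2: leaving the zero set.* Fix $n$. For small $\delta>0$ choose distinct $\tau_1,\dots,\tau_n\in(0,\delta^2)$. Gram–Schmidt orthonormalization gives a matrix $A$ such that $Z=A\,(G(\tau_j)-T)_{j\le n}$ is standard Gaussian and $Z_1$ is a positive multiple of $G(\tau_1)-T$. Both $Z_1$ and $D=(T-G(-\delta))/\delta$ tend to $G'$ in $L^2$. Along a sequence $\delta\to0$, the Gaussian vector $(T,D,Z)$ therefore converges in law to $(T,Z_1^*,Z^*)$. Here $Z^*$ is standard Gaussian and $(T,Z_1^*)\overset d=(T,G')$. We write $\mathbb E_\theta$ for expectation given $T=\theta$.

By Lemma 3.2(1),
$$\Lambda_\delta(f)=\delta^{-1}\,\mathbb E\big[f\big(A\,(X(\tau_j)-X(0))_{j\le n}\big);\ X(-\delta)=0,\ X(0)\ne0\big]$$
is a Gaussian mixture. Almost surely, $X(\tau)=0$ exactly when $F$ vanishes identically on the cell containing $\mathbf G(\tau)$. By (4), the event in this formula has probability at most $M\delta$ given $F$. We may thus compute the limit for fixed $F$ and then average.

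For fixed $F$, the following hold outside an event of probability $o(\delta)$.

- All $\mathbf G(\tau_j)$ lie in the cell of $\mathbf G(0)$, by (4).
- $|\mathbf G(-\delta)-\mathbf G(0)|\le\delta^{3/4}$, by the Gaussian tail bound.
- The ball of radius $2\delta^{3/4}$ about $\mathbf G(0)$ meets at most one hyperplane. The exception has probability $O(\delta^{3/2})$.

In that case, $X(-\delta)=0\ne X(0)$ holds exactly when there is a boundary facet $\Phi$ that contains the projection of $\mathbf G(0)$ and satisfies $\nu\cdot\mathbf G(-\delta)<\theta_\Phi<\nu\cdot\mathbf G(0)$. The process $\nu\cdot\mathbf G$ is independent of that projection. So, for bounded continuous $f$, the facet $\Phi$ contributes
$$p_\Phi\int_0^\infty\varphi(\theta_\Phi+\delta u)\,\mathbb E_{\theta_\Phi+\delta u}\big[f(\lambda_\Phi Z);\ D>u\big]\,du+o(1).$$
By Chebyshev's inequality the integrand is bounded by $M\min(1,u^{-2})$. Hence $\Lambda_\delta$ converges weakly to
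$$\Lambda(f)=\mathbb E\sum_\Phi p_\Phi\,\varphi(\theta_\Phi)\,\mathbb E_{\theta_\Phi}\big[f(\lambda_\Phi Z^*)\,\sigma(Z_1^*)\big],$$
where the outer expectation is over $F$. This is a Gaussian mixture on $\mathbb R^n$ with no mass at $0$.

*Step 3: the components have rank one.* The factor $\sigma(Z_1^*)$ gives
$$\int\frac{|y|}{|y_1|}\,d\Lambda\le M\sup_\theta\varphi(\theta)(\sqrt n+|\theta|)<\infty .$$
For a centered Gaussian law of rank at least two, the same integral is infinite. This is clear if $y_1\equiv0$. Otherwise write $y=\beta y_1+V$, with $V\not\equiv0$ centered Gaussian and independent of $y_1$. Then $\mathbb E[\,|y|\mid y_1]\ge\mathbb E|V|>0$, while $\mathbb E|y_1|^{-1}=\infty$. Thus $\Lambda$ is a mixture of Gaussians of rank one, and its image under $y\mapsto|y|/\sqrt n$ lies in $\mathcal H$.

Given $T=\theta$, the vector $Z^*$ has mean $\theta v$ and covariance $I-vv^{\mathsf T}$ for some $|v|\le1$. So $|Z^*|/\sqrt n\to1$ in probability as $n\to\infty$, while the conditional law of $Z_1^*$ does not depend on $n$. By dominated convergence and Lemma 3.2(4), the finite measure
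$$\pi(h)=\mathbb E\sum_\Phi p_\Phi\,\varphi(\theta_\Phi)\,\mathbb E_{\theta_\Phi}[\sigma(G')]\;h(|\lambda_\Phi|)$$
lies in $\mathcal H$. Each coefficient in this sum is positive, by Lemma 3.8(iii).

*Step 4: conclusion.* With positive probability, all weights of $F$ are positive and all its biases are nonpositive. Then $F$ vanishes on the negative orthant but not everywhere, so it has a boundary facet. Hence $\pi\ne0$, and $\pi$ has unbounded support. If the weights are bounded, so are the slopes $\lambda_\Phi$. This contradiction proves (1).

If $k=L-1$, the cells are the orthants and every $\theta_\Phi$ is $0$. The hyperplane $\{z_i=0\}$ contains boundary facets exactly when $w_i\ne0$. For these facets, $|\lambda_\Phi|$ is a fixed multiple of $|w_i|$, and
$$\sum_\Phi p_\Phi=2^{-\#\{j\ne i\,:\,w_j\ne0\}}$$
is independent of $w_i$. Thus $\pi$ is, up to a dilation and a positive factor, the law of $|w|$ on $(0,\infty)$. Lemma 3.2(3) gives (2). ∎

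## 4. Examples

**Example 4.1 (common weight laws).** For $m\ge2$, the density of $\Theta_m$ is proportional to $(1-x^2)^{(m-3)/2}$. If $|w|\le1$ and $w\overset d=R\Theta_m$, then $R\le1$, and so
$$\mathbb P(|w|>1-\varepsilon)=O(\varepsilon^{(m-1)/2}). \tag{5}$$
In particular $s(\Theta_m)=m$. Since $\Theta_3$ is uniform, $s(w)\ge3$ whenever $w$ is a mixture of centered uniform laws. This covers every symmetric unimodal density. Together with (5), these facts give the following values.

| Output weights | $\operatorname{ord}(\overline S_{L-1})$, for every $d_L$ |
|---|---|
| random signs | 1 |
| arcsine | 2 |
| uniform, truncated normal | 3 |
| semicircle | 4 |
| Gaussian, Laplace | $\infty$ |

All these laws satisfy (2).

**Example 4.2 (three hidden layers with uniform weights).** The experiments of [AST22] use $d_0=1$, $L=3$, ReLU and uniform weights. Take uniform biases in the first layer and zero biases afterwards.

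If $d_2\to\infty$ with $d_1$ and $d_3$ fixed, the limit is a Gaussian mixture at any three inputs, even when $d_3=1$. If both $d_1$ and $d_2$ tend to infinity, this remains true, but for every $d_3$ it fails at some four inputs. At one input, the latter limit has an atom of mass $2^{-d_3}$ at zero. For small $d_3$ it is therefore far from normal, although it is an exact Gaussian mixture.

The number three can also be checked by hand. For uniform $w$, the density of $w\chi_m$ at $y$ is proportional to $\int_{y^2}^\infty u^{(m-3)/2}e^{-u/2}\,du$. This is completely monotone in $y^2$ exactly when $m\le3$.

**Example 4.3 (several narrow layers).** Let the last $j=L-k$ hidden layers have width one, and let $F_k$ have zero biases and weights uniform on $[-1,1]$. Under (d), we claim that
$$\operatorname{ord}(\overline S_k)=2j+1 .$$

Here $\overline S_k=W\sigma(G)$, where $W$ is symmetric. Given $W\ne0$, the variable $|W|$ is a product of $j$ independent uniform variables on $[0,1]$. Thus $W$ satisfies (2), and by Theorem 3.5 it suffices to compute $s(W)$.

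Since $\mathbb P(|W|>1-\varepsilon)$ has order $\varepsilon^j$, (5) gives $s(W)\le2j+1$. For the reverse inequality, use $\mathbb E|\Theta_{2j+1}|^p=\prod_{i=1}^j\frac{2i-1}{p+2i-1}$ to write
$$\mathbb E[\,|W|^p\mid W\ne0]=\frac1{(p+1)^j}=\mathbb E|\Theta_{2j+1}|^p\,\prod_{i=1}^j\Big(\frac1{2i-1}+\frac{2i-2}{2i-1}\cdot\frac1{p+1}\Big).$$
Each factor in the last product is the $p$-th moment of a mixture of the constant $1$ and a uniform variable. Bounded laws are determined by their moments, so $W\overset d=R\Theta_{2j+1}$ for some $R\ge0$. In this family, each additional narrow layer raises the order by two.

## 5. Supplemental Material

### 5.1. Proof of Lemma 3.2

(1) Linear images of centered Gaussian laws are centered Gaussian, and such a law gives every linear subspace mass $0$ or $1$. Now suppose that $\int\gamma_C\,\mu_j(dC)$ converges weakly. The $\gamma_C$-measure of a fixed ball tends to $0$ as $\|C\|\to\infty$, so the $\mu_j$ are tight and have bounded mass. Since $C\mapsto\gamma_C$ is weakly continuous, any subsequential limit of $\mu_j$ represents the limit.

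(2) We have
$$e^{-\kappa|v|^2/2}\gamma_C(dv)=\det(I+\kappa C)^{-1/2}\,\gamma_{C(I+\kappa C)^{-1}}(dv).$$

(3) By Bernstein's theorem, the completely monotone functions on $(0,\infty)$ are exactly the everywhere finite Laplace transforms of nonnegative measures on $[0,\infty)$ [SSV12, Chapter 1]. The density of a mixture of half-normal laws is a Laplace transform in $r^2$. Being monotone, it is finite everywhere if it is locally integrable. Conversely, if $g(r^2)=\int e^{-ur^2}\lambda(du)$ is integrable, then $\lambda(\{0\})=0$, and the formula exhibits a mixture of half-normal densities. An atom at the origin corresponds to $\gamma_0$.

(4) The densities of the $H_j$ are nonincreasing, and their integrals over compact subsets of $(0,\infty)$ are bounded in $j$. So the densities are locally uniformly bounded, and Helly's theorem gives a pointwise convergent subsequence. A finite pointwise limit of completely monotone functions is completely monotone [SSV12, Chapter 1]. Dominated convergence identifies the limit of $H_j(h)$. ∎

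### 5.2. Proof of Lemma 3.8

Properties (i)–(iii) depend only on the second moments of a process. They are preserved when the kernel is multiplied by a positive constant or a nonnegative constant is added to it. By induction on $k$, it suffices to prove them for $\sigma(z(\tau))$, where either $z(\tau)=\alpha+\tau\beta$ or $z$ is a centered Gaussian process satisfying (i)–(iii). In both cases $(z(0),z')$ has a density and $\mathbb P(z(0)>0)>0$.

Property (i) holds because $\sigma$ is Lipschitz.

For (iii), the difference quotients of $\sigma(z)$ at $0$ converge in probability to $z'1_{z(0)>0}$. They are dominated in absolute value by the difference quotients of $z$, whose squares are uniformly integrable. Hence they converge in $L^2$. A nontrivial linear relation between $\sigma(z(0))$ and this derivative would put $(z(0),z')$ on a line with positive probability, which is impossible.

For (ii), suppose that $\sum_jc_j\sigma(z(\tau_j))=0$ almost surely, with the $\tau_j$ distinct. In the Gaussian case, the vector $(z(\tau_j))_j$ has a positive density on the positive orthant, so every $c_j$ vanishes. In the other case, $\sum_jc_j\sigma(\alpha+\tau_j\beta)=0$ for almost all $(\alpha,\beta)$ near the origin. By continuity and homogeneity it holds for all $(\alpha,\beta)$. For $\beta=1$, the functions $\alpha\mapsto\sigma(\alpha+\tau_j)$ have their kinks at distinct points, so again every $c_j$ vanishes. ∎
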